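\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iid}{\mathrel{\overset{\mathrm{iid}}{\sim}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sG}{\mathcal G}

\title{An Example of Dirichlet Process Mixture Inconsistency\\ That Begins in Dimension Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We show that a Dirichlet process mixture of normals with ordinary hyperpriors can be inconsistent in total variation at a density in its Kullback--Leibler support. The example is a location mixture on $\Reals^d$ with a standard normal base measure and independent half-Cauchy priors on the concentration parameter and the bandwidth, fitted to $N$ standard normal observations. Its posterior is consistent in total variation, in probability, if and only if $d \le 7$. For $3 \le d \le 7$ the exact contraction rate is $N^{-(8-d)/16+o(1)}$. For $d \ge 9$, posterior draws become singular to the truth and every observation is given its own cluster. If the base measure is instead a product of logistic distributions with unknown locations and scales, the same transition occurs at every member of that family. Thus adding a kernel with a learned bandwidth does not fully repair the inconsistency that \citet{linero2026} found for the Dirichlet process with a random concentration parameter.
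\end{abstract}

\section{Introduction}

A prior on the concentration parameter $\alpha$ of a Dirichlet process can do real damage. \citet{linero2026} shows that when the process is used directly as a model for continuous data, the absence of ties drives $\alpha$ upward. Under a half-Cauchy prior the posterior then ignores the data and converges to the base measure. He also remarks that the problem goes away if the process is smoothed by a kernel, that is, if one uses a Dirichlet process mixture. This note determines how far that remark extends in a basic case. The smoothed model is weakly consistent, but in total variation it can fail completely. Moreover, it fails in the one situation that Linero's example has to exclude, where the prior guess is correct.

The example is the location mixture on $\Reals^d$ given by
\begin{equation}
  \label{eq:model}
  \begin{gathered}
  (\alpha, \sigma, \theta) \sim \pi_\alpha \times \pi_\sigma \times \pi_\theta,
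  \qquad [P \mid \alpha, \sigma, \theta] \sim \DP(\alpha, H_\theta), \\
  [X_1, X_2, \ldots \mid P] \iid P,
  \qquad Y_i = X_i + \sigma \xi_i,
  \end{gathered}
\end{equation}
where the $\xi_i$ are independent $\Normal(0, I_d)$ vectors. Given $(P,\sigma)$, the $Y_i$ are iid from $F = P * \Normal(0, \sigma^2 I_d)$. The data are in fact iid from $P_0$, and we consider two cases.
\begin{description}
\item[Normal case] There is no parameter $\theta$, and the base measure and $P_0$ are both $\Normal(0, I_d)$.
\item[Logistic case] $H_\theta$ is a product of $d$ logistic distributions, and $\theta \in \Reals^d \times (0,\infty)^d$ lists their locations and scales. The prior $\pi_\theta$ has a continuous positive density, and $P_0 = H_{\theta_0}$ for an arbitrary $\theta_0$.
\end{description}
Let $\Delta = \TV(F, P_0) = \sup_A |F(A) - P_0(A)|$, and let $K_N$ be the number of clusters, meaning the number of distinct values among $X_1, \ldots, X_N$. Write $\E_0$ for expectation under $Y_i \iid P_0$. We say that events $E_N$ hold \emph{a posteriori} if $\Pr(E_N \mid Y_{1:N}) \to 1$ in $P_0$-probability.

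\begin{theorem}
  \label{thm:main}
  Let $\pi_\alpha$ and $\pi_\sigma$ be half-Cauchy. In both the normal and the logistic case, the following hold for every $\epsilon > 0$.
  \begin{enumerate}[label=(\roman*)]
  \item If $d \le 7$, then $\Delta \le N^{-(8-d)/16 + \epsilon}$ a posteriori. Also $\Delta \ge N^{-(8-d)/16 - \epsilon}$ a posteriori, provided in the normal case that $d \ge 3$.
  \item If $d = 8$, then $\Delta$ stays away from zero: $\lim_{t \downarrow 0} \limsup_{N \to \infty} \E_0 \Pr(\Delta \le t \mid Y_{1:N}) = 0$.
  \item If $d \ge 9$, then $\Delta \ge 1 - \epsilon$ and $K_N = N$ a posteriori.
  \end{enumerate}
\end{theorem}

In both cases and in every dimension, $P_0$ lies in the Kullback--Leibler support of the prior on $F$ (we check this after Lemma~\ref{lem:center}). The posterior is therefore weakly consistent by the theorem of \citet{schwartz1965}.

The number eight is not special to the half-Cauchy distribution. Say that the hyperpriors have \emph{polynomial tails} with indices $a, b > 0$ if they have continuous positive densities on $(0,\infty)$ such that $x^{1+a}\pi_\alpha(x)$ has a finite positive limit as $x \to \infty$ and $s^{1-b}\pi_\sigma(s)$ has one as $s \downarrow 0$. Half-Cauchy priors have $a = b = 1$. Define
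\begin{align*}
  \gamma = \min(1 + d/8,\ 2)
  \qquad \text{and} \qquad
  \lambda = a \gamma + b/4.
\end{align*}

\begin{theorem}
  \label{thm:tails}
  Suppose that the hyperpriors have polynomial tails.
  \begin{enumerate}[label=(\alph*)]
  \item The upper bound in Theorem~\ref{thm:main}(i) holds in both cases for all $a$ and $b$. The lower bound in (i), and parts (ii) and (iii), hold in the logistic case for all $a$ and $b$. They hold in the normal case whenever $\lambda < (d+1)/2$, a condition which replaces the proviso $d \ge 3$.
  \item In the normal case, suppose that $\lambda > (d+1)/2$, or that $\pi_\alpha$ is replaced by any prior with all moments finite. Then $\Delta \le 2 N^{-1/2} \log^3 N$ a posteriori.
  \end{enumerate}
\end{theorem}

Part (b) shows that the tail of $\pi_\alpha$ is responsible for the failure in the normal case. If we keep the half-Cauchy prior on $\sigma$ but fix $\alpha$, or give it a gamma prior, the posterior contracts at a nearly parametric rate in every dimension. On the boundary $\lambda = (d+1)/2$ of the normal case we prove only the upper bound in (i).

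\subsection{Comments on Earlier Work}

The standard example of inconsistency in total variation (equivalently, in Hellinger distance) under Kullback--Leibler support is in \citet{barron1999}. It uses a prior built for the purpose, with point masses on oscillating step functions. \citet{bariletto2025} describe it as the only known example and argue that the phenomenon is unlikely to arise from a sensible prior. Our mechanism shares its central idea with that of \citet{barron1999}: many rough densities, each far from the truth, can average to a marginal distribution close to it. The new point is that a standard mixture model produces such densities unaided, with a critical dimension and a rate that can be found exactly.

Positive results for location mixtures, such as those of \citet{ghosal1999} and \citet{shen2013}, fix $\alpha$ and put exponentially little prior mass on small bandwidths, so they do not apply here. Nearly parametric rates like the one in Theorem~\ref{thm:tails}(b) go back to \citet{ghosal2001}. Recently \citet{bariletto2026} removed many of the usual conditions when $d = 1$. Given Kullback--Leibler support and a logarithmic moment, they prove consistency whenever the posterior keeps $\sigma$ above $N^{-r}$ for some $r < 1$, in analogy with the bandwidth condition for kernel density estimators. In our example $\sigma = N^{-1/4 + o(1)}$, so the kernel condition $N \sigma^d \to \infty$ already fails when $d = 5$. Consistency nevertheless survives until $d = 7$, because the relevant quantity turns out to be $N^2 \sigma^d$.

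\citet{miller2013} also fit a Dirichlet process mixture to standard normal data, with $\alpha$ and $\sigma$ fixed, and show that the posterior probability of a single cluster tends to zero. \citet{ascolani2023} show that in some models a prior on $\alpha$ with light enough tails restores consistency for the number of clusters. Theorem~\ref{thm:main}(iii) is the opposite extreme, in which data from one normal component are assigned to $N$ clusters.

\subsection{How This Could Arise in Practice}

The application that motivates \citet{linero2026} is shrinkage toward a parametric family $\{H_\theta\}$, with $\alpha$ learned so that the data decide how much to shrink. An analyst who has been warned against the raw Dirichlet process will add a kernel. A heavy-tailed prior on $\alpha$ is then attractive because it permits strong shrinkage, and the half-Cauchy is a common default for scale parameters \citep{gelman2006}. The logistic case is the one-group version of this model. When $d \ge 8$, it is inconsistent whenever the parametric family is correct.

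The example has two limitations. First, it concerns truths that belong to the centering model. Second, it is the posterior draws that fail, and with them any statement of uncertainty about the density. The posterior mean remains consistent, as we note after Theorem~\ref{thm:alpha}.

\section{Some Background}
\label{sec:background}

We write $Pg = \int g \, dP$, $\bbP_N$ for the empirical distribution of $Y_{1:N}$, and $\phi_\sigma$ for the $\Normal(0, \sigma^2 I_d)$ density. The symbols $\Pr$ and $\E$ refer to the joint distribution \eqref{eq:model}, while $P_0^N$ is the true law of the sample. Put $H_{\theta,\sigma} = H_\theta * \Normal(0, \sigma^2 I_d)$. The densities of $F$, $P_0$, $H_\theta$ and $H_{\theta,\sigma}$ are $f$, $p_0$, $h_\theta$ and $h_{\theta,\sigma}$. Let $q$ be the dimension of $\theta$, so that $q = 0$ in the normal case and $q = 2d$ in the logistic case. Define
\begin{align*}
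  D = \|\theta - \theta_0\| + \sigma^2
  \qquad \text{and} \qquad
  \epsilon_N = N^{-1/2} \log^3 N.
\end{align*}
Terms involving $\theta$ are omitted in the normal case. Positive constants $c$ and $C$ may change from line to line and never depend on $N$.

We use three standard descriptions of $P \sim \DP(\alpha, H)$ for a continuous $H$. The first is $P = G / G(\Reals^d)$, where $G$ is a gamma process with shape measure $\alpha H$ \citep{ferguson1973}. The restrictions of $G$ to disjoint sets are independent, and $\E e^{Gg} = \exp\{-\alpha H \log(1 - g)\}$ when $\sup |g| < 1$. For a finite partition, the masses that $P$ gives the cells are Dirichlet distributed and are independent of the normalized restrictions of $P$ to the cells. Also, $\Var(Pg) = \Var_H(g) / (\alpha + 1)$.

The second is the stick-breaking series \citep{sethuraman1994}. Its atoms are iid from $H$ and independent of its weights, and the expected mass remaining after $J$ terms is $\{\alpha/(\alpha+1)\}^J$.

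The third is the urn scheme \citep{blackwell1973}, in which $X_{n+1}$ has law $(\alpha H + \sum_{i \le n} \delta_{X_i})/(\alpha + n)$ given $X_{1:n}$. It gives
\begin{align*}
  \Pr(K_N = N \mid \alpha) = L_N(\alpha) = \prod_{j=0}^{N-1} \frac{\alpha}{\alpha + j} \ge 1 - \frac{N^2}{\alpha},
\end{align*}
and conditional on $K_N = N$ the $X_i$ are iid from $H$. The function $L_N$ is the likelihood for $\alpha$ in the example of \citet{linero2026}.

\section{The High Level Argument}
\label{sec:high}

This section is heuristic, and the proofs do not rely on it. When $\alpha$ is large and $\sigma$ is small, a sample from \eqref{eq:model} resembles an iid sample from $H_\theta$. If $H_\theta$ is close to $P_0$, the data can tell the two apart in two ways. The kernel inflates variances by $\sigma^2$, which goes unnoticed when $\sigma^2 \lesssim N^{-1/2}$. In addition, about $N^2/\alpha$ pairs of observations share a latent value and so lie at distance of order $\sigma$. Under $P_0$ the number of pairs this close has mean of order $N^2 \sigma^d$ and standard deviation of order $N \sigma^{d/2}$. The extra pairs go unnoticed when $N^2/\alpha \lesssim \max(1, N\sigma^{d/2})$. The likelihood is therefore roughly flat on the region
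\begin{align*}
  \sigma \lesssim N^{-1/4}, \qquad \alpha \gtrsim \min(N^2, N \sigma^{-d/2}), \qquad \|\theta - \theta_0\| \lesssim N^{-1/2}.
\end{align*}
This region has prior probability of order $N^{-\lambda - q/2}$, most of it near the corner $\sigma \approx N^{-1/4}$, $\alpha \approx N^\gamma$. At that corner, $f$ is a sum of roughly $\alpha$ bumps of volume $\sigma^d$, and a typical point is covered by $\alpha \sigma^d$ of them.

\paragraph{Dimension at most seven.}
Here $\alpha \sigma^d \approx N^{1 - d/8} \to \infty$. The bumps average out, with relative error $(\alpha \sigma^d)^{-1/2} \approx N^{-(8-d)/16}$.

\paragraph{Dimension eight.}
Here $\alpha \sigma^d$ is of order one, so $f$ remains lumpy however large $N$ is.

\paragraph{Dimension at least nine.}
Here $\alpha \sigma^d \approx N^{2 - d/4} \to 0$, and the bumps occupy a set of vanishing volume. No two observations are close enough to share a bump, so the likelihood for $\alpha$ is $L_N(\alpha)$, just as if there were no kernel.

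\paragraph{Why the posterior does not find a better fit.}
With $\alpha \ll N$ and $\sigma \le 1/2$, the random $P$ would have to match arbitrarily many Fourier coefficients to within $N^{-1/2}$ by chance. This is less likely than any power of $1/N$, whereas a heavy tail makes a huge $\alpha$ only polynomially unlikely. The normal case has one further competitor, a single component with $P \approx \delta_0$ and $\sigma \approx 1$. It requires $d + 1$ parameters to be tuned and so has prior probability about $N^{-(d+1)/2}$. This explains the comparison of $\lambda$ with $(d+1)/2$.

\section{Formal Arguments}
\label{sec:formal}

We bound the marginal likelihood from below and remove sets of parameters by tests, as in \citet{schwartz1965} and \citet{ghosal2000}. The lower bound compares $P_0^N$ with a prior predictive distribution rather than with individual densities, in the spirit of \citet{kleijn2021}. This matters because, when $d \ge 8$, the densities that supply the marginal likelihood are not close to $p_0$. Throughout, $\pi_\sigma$ is as in the definition of polynomial tails, and $\pi_\alpha$ is arbitrary unless polynomial tails are assumed.

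We begin with the properties of the base measures that we need.

\begin{lemma}[Base measures]
  \label{lem:center}
  In both cases $p_0$ is bounded, and there are $D_0 \in (0,1)$ and a finite set $\sG$ of functions bounded by $1$ with the following properties.
  \begin{enumerate}[label=(\alph*)]
  \item If $D \le D_0$, then $h_\theta \ge c$ on $[0,1]^d$ and $h_{\theta,\sigma}(y) \le C e^{-c\|y\|}$ for all $y$.
  \item If $D \le D_0$, then $\TV(H_{\theta,\sigma}^N, P_0^N) \le C \sqrt N D$ for all $N \ge 1$.
  \item For all $(\theta, \sigma)$, we have $\max_{g \in \sG} |H_{\theta,\sigma} g - P_0 g| \ge c \min(D, 1)$.
  \item If the first marginal of $P_0$ equals $\Lambda * \Normal(0, \sigma^2)$ with $0 \le \sigma \le 1/2$, then $\Lambda$ has full support.
  \end{enumerate}
\end{lemma}

\begin{proof}
  In the normal case $H_{\theta,\sigma} = \Normal(0, (1 + \sigma^2) I_d)$. Then (a) is clear, (b) follows from Pinsker's inequality, (c) holds with the single function $\cos y_1$, and in (d) we have $\Lambda = \Normal(0, 1 - \sigma^2)$.

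  Consider the logistic case, and take $D_0$ small enough that $\{\|\theta - \theta_0\| \le D_0\}$ is a compact subset of the parameter space. The standard logistic density $\ell$ satisfies $|\ell''| \le \ell$ and $\ell(x + u) \le e^{|u|} \ell(x)$. A second-order Taylor expansion in each coordinate therefore gives
  \begin{align}
    \label{eq:ratio}
    |h_{\theta,\sigma} / h_\theta - 1| \le C \sigma^2 \qquad \text{for } D \le D_0.
  \end{align}
  This proves (a). The logistic family has locally bounded Fisher information, so \eqref{eq:ratio} also shows that the Hellinger distance from $H_{\theta,\sigma}$ to $P_0$ is at most $CD$. Squared Hellinger distance is subadditive over products, which gives (b).

  The $j$th marginal of $H_{\theta,\sigma}$, with location $\mu_j$ and scale $s_j$, has characteristic function $\exp(i \mu_j t - \sigma^2 t^2/2) \chi(s_j t)$, where $\chi(u) = \pi u / \sinh(\pi u)$. Since $\chi$ decays only exponentially, a logistic distribution has no normal convolution factor. This forces $\sigma = 0$ in (d) and proves it.

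  For (c), the logarithmic derivatives of this characteristic function in $(\mu_j, s_j, \sigma^2)$ are $it$, $t \chi'(s_j t)/\chi(s_j t)$ and $-t^2/2$. They are linearly independent over $\Reals$, because the first is imaginary, the second is real and grows linearly, and the third is real and grows quadratically. Hence there are finitely many values of $t$ for which the map from $(\theta, \sigma^2)$ to the means of $\cos(t y_j)$ and $\sin(t y_j)$, $j \le d$, has an injective derivative at $(\theta_0, 0)$. This gives (c) for $D \le D_1$, for some $D_1 > 0$.

  If $H_{\theta_n, \sigma_n} \to P_0$ weakly, then tightness bounds $(\theta_n, \sigma_n)$, and the characteristic functions show that the only possible limit point is $(\theta_0, 0)$. Thus $\{H_{\theta,\sigma} : D > D_1\}$ avoids a weak neighborhood of $P_0$. Adding to $\sG$ the finitely many bounded functions that define this neighborhood completes (c).
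\end{proof}

We can now check Kullback--Leibler support. We have $\KL(p_0 \| p_0 * \phi_\sigma) \to 0$ as $\sigma \to 0$, directly in the normal case and by \eqref{eq:ratio} in the logistic case. For $P$ in a weak neighborhood of $P_0$ and $\sigma$ in a compact subset of $(0,\infty)$, we have $|\log f(y)| \le C(1 + \|y\|^2)$. By dominated convergence, $\KL(p_0 \| f)$ is then continuous in $(P, \sigma)$ at each point $(P_0, \sigma)$ with $\sigma > 0$. The claim follows because the Dirichlet process has full weak support and $\pi_\sigma$ is positive.

Let $Z_N$ be the marginal density of $Y_{1:N}$ under \eqref{eq:model}, divided by $\prod_i p_0(Y_i)$. On $\{Z_N \ge z\}$ the true density of the sample is at most $1/z$ times the marginal density. So for any event $E$, any set $S$ of samples and any $z > 0$,
\begin{align}
  \label{eq:transfer}
  \E_0 \Pr(E \mid Y_{1:N}) \le P_0^N(S^c) + P_0^N(Z_N < z) + z^{-1} \Pr(E,\ Y_{1:N} \in S).
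\end{align}
Next, let $B$ be an event of positive probability and let $Q_B$ be the law of $Y_{1:N}$ given $B$. Then $Z_N \ge \Pr(B) \, dQ_B / dP_0^N$. The set on which this derivative is below $1/2$ has $P_0^N$-probability at most $2\TV(Q_B, P_0^N)$, so
\begin{align}
  \label{eq:evidence}
  P_0^N\{Z_N < \Pr(B)/2\} \le 2 \TV(Q_B, P_0^N).
\end{align}

\begin{lemma}[Marginal likelihood]
  \label{lem:evidence}
  Let $\epsilon > 0$.
  \begin{enumerate}[label=(\alph*)]
  \item Under polynomial tails, $P_0^N(Z_N < N^{-\lambda - q/2 - \epsilon}) \to 0$. If also $d \ge 8$, then for each $\eta > 0$ there is $c_\eta > 0$ with $\limsup_N P_0^N(Z_N < c_\eta N^{-\lambda - q/2}) \le \eta$.
  \item In the normal case, if $\Pr(\alpha \le \alpha_1) > 0$, then $P_0^N(Z_N < N^{-(d+1)/2 - \alpha_1 - \epsilon}) \to 0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{Part (a) for $d \ge 8$.} Take $B = \{\alpha \ge N^2/\eta,\ D \le \eta N^{-1/2}\}$, so that $\Pr(B) \ge c_\eta N^{-\lambda - q/2}$. Given hyperparameters in $B$, the $X_i$ are distinct with probability at least $1 - \eta$, and in that case the sample has law $H_{\theta,\sigma}^N$. Lemma~\ref{lem:center}(b) gives $\TV(Q_B, P_0^N) \le C \eta$. Since $\eta$ is arbitrary, both claims follow from \eqref{eq:evidence}.

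  \medskip \noindent
  \emph{Part (a) for $d \le 7$.} Condition on $(\alpha, \sigma, \theta)$ with $D \le D_0$, and let $Q$ be the conditional law of the sample. Write $h = h_{\theta,\sigma}$ and $\beta = \sup \phi_\sigma = (2\pi\sigma^2)^{-d/2}$. Given $X_{1:n}$, the observation $Y_{n+1}$ is independent of $Y_{1:n}$ and has density
  \begin{align*}
    g_n(y) = \frac{\alpha h(y) + \sum_{i \le n} \phi_\sigma(y - X_i)}{\alpha + n}.
  \end{align*}
  The chain rule and convexity of the divergence give $\KL(Q \| H_{\theta,\sigma}^N) \le \sum_{n < N} \int \E\{g_n \log(g_n/h)\}$.

  We have $\E g_n = h$ and $g_n \le \beta$. Each summand $\phi_\sigma(y - X_i)$ has variance $V \le \beta h(y)$, and any two have covariance $V/(\alpha+1)$. Therefore
  \begin{align*}
    \Var g_n(y) = \frac{nV}{(\alpha+1)(\alpha+n)} \le \frac{N \beta h(y)}{\alpha^2}.
  \end{align*}
  The inequality $\log x \le x - 1$ now gives $\E\{g_n \log(g_n/h)\} \le N\beta/\alpha^2$. The same expectation is also at most $h \log(\beta/h) \le \sqrt{\beta h}$. Using the first bound for $\|y\| \le \log^2 N$, and the second with Lemma~\ref{lem:center}(a) elsewhere, we obtain
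  \begin{align}
    \label{eq:kl}
    \KL(Q \| H_{\theta,\sigma}^N) \le C N^2 \beta \alpha^{-2} \log^{2d} N + C N \sqrt\beta \, e^{-c \log^2 N}.
  \end{align}
  For $\delta > 0$, take
  \begin{align*}
    B = \{\alpha \ge N^{\gamma + d\delta},\ \ N^{-1/4-\delta} \le \sigma \le 2N^{-1/4-\delta},\ \ \|\theta - \theta_0\| \le N^{-1/2-\delta}\}.
  \end{align*}
  On $B$ we have $N^2 \beta \alpha^{-2} \le C N^{-d\delta}$, so \eqref{eq:kl} tends to zero uniformly. Pinsker's inequality and Lemma~\ref{lem:center}(b) give $\TV(Q_B, P_0^N) \to 0$. As $\Pr(B) \ge c N^{-\lambda - q/2 - C\delta}$ and $\delta$ is arbitrary, \eqref{eq:evidence} proves the claim.

  \medskip \noindent
  \emph{Part (b).} Let $B$ be the event that $\alpha \le \alpha_1$, that $K_N = 1$, and that $\|X_1\|$ and $|\sigma - 1|$ are both at most $N^{-1/2-\delta}$. Since $\Pr(K_N = 1 \mid \alpha) = \prod_{j=1}^{N-1} j/(\alpha + j) \ge (eN)^{-\alpha}$, we have $\Pr(B) \ge c N^{-\alpha_1 - (d+1)(1/2+\delta)}$. The law $Q_B$ is a mixture of product normal laws, each within $C N^{-\delta}$ of $P_0^N$ in total variation. Apply \eqref{eq:evidence}.
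\end{proof}

We say that a sequence of events $E_N$ \emph{costs at least $\kappa$} if there are sets $S_N$ such that
\begin{align*}
  P_0^N(S_N) \to 1 \qquad \text{and} \qquad \Pr(E_N,\ Y_{1:N} \in S_N) \le N^{-\kappa + o(1)}.
\end{align*}
It is \emph{negligible} if it costs at least $\kappa$ for every $\kappa$. Both properties are preserved by finite unions. By \eqref{eq:transfer}, if $P_0^N(Z_N < N^{-\kappa'}) \to 0$ and $E_N$ costs at least $\kappa > \kappa'$, then $E_N^c$ holds a posteriori. Under polynomial tails we may therefore discard any event that costs more than $\lambda + q/2$.

To measure roughness, divide $[0,1]^d$ into $k = m^d$ cubes $R_1, \ldots, R_k$ of side $1/m$, and put
\begin{align*}
  \Delta_m = \sum_{j=1}^k |F(R_j) - P_0(R_j)| \le 2 \Delta.
\end{align*}
Part (b) of the next lemma is the familiar goodness-of-fit bound for many cells \citep{ingster1987,paninski2008}. We include its short proof.

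\begin{lemma}[Tests]
  \label{lem:tests}
  The following events are negligible.
  \begin{enumerate}[label=(\alph*)]
  \item $\{\max_{g \in \sG_N} |Fg - P_0 g| > \epsilon_N\}$, for any nonrandom set $\sG_N$ of at most $\exp(C \log^5 N)$ functions bounded by $1$.
  \item $\{\Delta_m > m^{d/4} \epsilon_N \text{ for some } m \le N\}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), take $S_N = \{\max_{g \in \sG_N} |\bbP_N g - P_0 g| \le \epsilon_N/2\}$. By Hoeffding's inequality, $P_0^N(S_N^c) \le 2|\sG_N| e^{-(\log^6 N)/8} \to 0$, while $F^N(S_N) \le 2e^{-(\log^6 N)/8}$ for each $F$ in the event.

  For (b), fix $m$ and put $t = k^{1/4}\epsilon_N$. We may assume $t < 2$, since $\Delta_m \le 2$. Let $e(y) \in \Reals^k$ be the vector of indicators of the cubes, with mean $v$ under $F$ and $v_0$ under $P_0$. Put $u = \|v - v_0\|$, and note that $\|v_0\| \le C k^{-1/2}$ because $p_0$ is bounded. From $n$ observations, form
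  \begin{align*}
    U = \frac{1}{n(n-1)} \sum_{i \ne i'} \langle e(Y_i) - v_0,\ e(Y_{i'}) - v_0 \rangle.
  \end{align*}
  Under $F$ this has mean $u^2$, and the variance formula for $U$-statistics gives
  \begin{align*}
    \Var U \le \frac{4}{n} \sum_j v_j (v_j - v_{0j})^2 + \frac{2\|v\|^2}{n(n-1)}
    \le C \left( \frac{\|v\| u^2}{n} + \frac{\|v\|^2}{n^2} \right).
  \end{align*}
  Reject when $U > t^2/(2k)$. Under $P_0$, Chebyshev's inequality bounds the error probability by $Ck/(n^2 t^4) = C (n \epsilon_N^2)^{-2}$. If $\Delta_m > t$, then $u > t k^{-1/2}$ and $\|v\| \le \|v_0\| + u \le Cu/t$. The error probability under $F$ is then at most $C(x + x^2)$, where $x = \|v\|/(n u^2) \le C (n\epsilon_N^2)^{-1}$.

  Split the sample into $\lceil \log^2 N \rceil$ blocks of size $n \asymp N / \log^2 N$. Then $n \epsilon_N^2 \to \infty$, so for large $N$ each block errs with probability at most $1/4$, uniformly in $m$ and $F$. A majority vote errs with probability at most $e^{-c\log^2 N}$. Let $S_N$ be the set on which the vote accepts for every $m \le N$ with $t < 2$.
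\end{proof}

The next lemma describes draws from the prior. Its last part says that they are very unlikely to be smoother than their variance suggests.

\begin{lemma}[Prior draws]
  \label{lem:prior}
  Conditional on $(\alpha, \sigma, \theta)$, the following hold.
  \begin{enumerate}[label=(\alph*)]
  \item If $|g| \le 1$ and $t > 0$, then $\Pr(|Fg - H_{\theta,\sigma} g| \ge t) \le 2 e^{-\alpha t^2/64}$.
  \item Except with probability $N e^{-\log^2 N}$, the first $J = \lceil (\alpha+1) \log^2 N \rceil$ stick-breaking atoms carry mass at least $1 - 1/N$.
  \item There are constants $c_0, C_0 > 0$ such that, if $D \le D_0$ and $C_0 \le k = m^d \le \alpha/C_0$, then
    \begin{align*}
      \Pr\left\{ \Delta_m \le c_0 \sqrt{k/\alpha} - 4d \, e^{-1/(32 m^2 \sigma^2)} \right\} \le 4 \alpha e^{-k}.
    \end{align*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  Write $P = G/T$, where $G$ is a gamma process and $T = G(\Reals^d)$. For (a) we may assume $t \le 2$. Put $\tilde g = g * \phi_\sigma - H_{\theta,\sigma} g - t$, so that $|\tilde g| \le 4$ and $H_\theta \tilde g = -t$. Take $u = t/32$ and use $-\log(1-x) \le x + x^2$ for $|x| \le 1/2$. This gives
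  \begin{align*}
    \Pr(Fg - H_{\theta,\sigma} g \ge t) = \Pr(G \tilde g \ge 0) \le \E e^{u G \tilde g} \le e^{\alpha(-ut + 16u^2)} = e^{-\alpha t^2/64},
  \end{align*}
  and the same bound applies to $-g$. Part (b) is Markov's inequality applied to the remaining stick-breaking mass.

  For (c), let $I_j$ be the cube with the same center as $R_j$ and half its side. By Lemma~\ref{lem:center}(a), the variables $G(I_j)$ are independent gamma variables with shapes at least $c_1 \alpha / k$ for some $c_1 > 0$. These shapes are at least $1$ if $C_0$ is large. A gamma density with shape $x \ge 1$ and unit scale is bounded by $x^{-1/2}$, so the joint density of the $G(I_j)$ is at most $\{k/(c_1\alpha)\}^{k/2}$.

  Let $\psi_j(x) = \Pr(x + \sigma \xi_1 \in R_j)$, and let $\zeta_j$ be the integral of $\psi_j$ with respect to $G$ over the complement of $\bigcup_i I_i$. The $\zeta_j$ are independent of the $G(I_i)$. A point $x \in I_i$ is at distance at least $1/(4m)$ from the boundary of $R_i$, so
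  \begin{align*}
    \sum_j |\psi_j(x) - 1(i = j)| \le 2 \Pr(x + \sigma \xi_1 \notin R_i) \le 4d \, e^{-1/(32m^2\sigma^2)}.
  \end{align*}
  Consequently $\sum_j |F(R_j) - \{G(I_j) + \zeta_j\}/T|$ obeys the same bound. If the event in (c) occurs and $T \le 2\alpha$, then with $\tau = \lfloor T \rfloor$ we have
  \begin{align}
    \label{eq:ball}
    \sum_j |G(I_j) + \zeta_j - \tau P_0(R_j)| \le 2 c_0 \sqrt{\alpha k} + 1 \le 3 c_0 \sqrt{\alpha k},
  \end{align}
  provided that $C_0$ is large in terms of $c_0$.

  Now fix an integer $\tau$ and condition on the $\zeta_j$. Then \eqref{eq:ball} places the vector of the $G(I_j)$ in a fixed $\ell_1$-ball of volume $(6c_0\sqrt{\alpha k})^k/k!$. Since $k! \ge (k/e)^k$, its probability is at most $(6 e c_0/\sqrt{c_1})^k$, which is at most $e^{-k}$ for small $c_0$. There are at most $2\alpha + 1$ values of $\tau$, and $\Pr(T > 2\alpha) \le (2/e)^\alpha \le e^{-k}$ when $C_0 \ge 4$. Adding these bounds proves (c).
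\end{proof}

Combining Lemma~\ref{lem:center}(c), Lemma~\ref{lem:tests}(a) and Lemma~\ref{lem:prior}(a) shows that, outside a negligible event,
\begin{align}
  \label{eq:D}
  c \min(D, 1) \le \epsilon_N + \alpha^{-1/2} \log N.
\end{align}
We treat small and large bandwidths separately. For $\delta > 0$, define
\begin{align*}
  B_N(\delta) = \{\alpha \ge N^{\gamma - \delta},\ D \le N^{-1/2 + \delta}\}.
\end{align*}

\begin{lemma}[Small bandwidths]
  \label{lem:small}
  For every $\delta > 0$, the event $\{\sigma \le 1/2\} \setminus B_N(\delta)$ is negligible.
\end{lemma}

\begin{proof}
  We may assume $\delta < 1/8$.

  \medskip \noindent
  \emph{Step 1: the event $\{\sigma \le 1/2,\ \alpha \le N^{1-\delta}\}$ is negligible.} Let $P'$ be the first marginal of $P$. Given the hyperparameters, it is a Dirichlet process with concentration $\alpha$. Fix an integer $M$ and distinct points $x_0, \ldots, x_M$ in $(0,1)$. Choose real trigonometric polynomials $g_1, \ldots, g_M$ with $g_i(x_j) = 1(i = j)$. Choose disjoint open intervals $A_j \subset (0,1)$ containing $x_j$ such that $|g_i - g_i(x_j)| \le 1/(4M)$ on $A_j$ for all $i$. Let $A_{M+1}$ be the rest of the line, and put $W_j = P'(A_j)$. Constants in this step may depend on $M$.

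  We claim that there are a constant $w > 0$ and nonrandom functions $z_i(\sigma)$ such that, outside a negligible event, $\sigma \le 1/2$ implies
  \begin{align}
    \label{eq:pin}
    \max_{1 \le i \le M} |P' g_i - z_i(\sigma)| \le C \epsilon_N
    \qquad \text{and} \qquad
    \min_{0 \le j \le M+1} W_j \ge w.
  \end{align}
  The characteristic function of $P'$ at $t$ is $e^{\sigma^2 t^2/2} \int e^{i t y_1} \, dF$. Applying Lemma~\ref{lem:tests}(a) at the finitely many frequencies in the $g_i$ gives the first inequality.

  For the second, suppose that $F_n \to P_0$ weakly and $\sigma_n \to \sigma \in [0,1/2]$. By L\'evy's continuity theorem, the corresponding $P_n'$ converge weakly to a distribution $\Lambda$ as in Lemma~\ref{lem:center}(d). Each $A_j$ has nonempty interior, so $\liminf_n P_n'(A_j) > 0$. By compactness of $[0,1/2]$, there are therefore $w > 0$ and a weak neighborhood of $P_0$ such that $\min_j W_j \ge w$ whenever $\sigma \le 1/2$ and $F$ is in the neighborhood. The event that $F$ lies outside it is negligible by Lemma~\ref{lem:tests}(a). This proves the claim.

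  It remains to bound the prior probability of \eqref{eq:pin} given $(\alpha,\sigma,\theta)$. The vector $W$ is Dirichlet with positive parameters $\alpha_0, \ldots, \alpha_{M+1}$ that sum to $\alpha$. Put $\omega(x) = x^x e^{-x}/\Gamma(x)$, and note that $\omega(x) \asymp \min(x, \sqrt x)$ on $(0,\infty)$ by Stirling's formula. The product $\prod_j W_j^{\alpha_j}$ is largest at $W_j = \alpha_j/\alpha$. Hence, on $\{\min_j W_j \ge w\}$, the density of $(W_1, \ldots, W_{M+1})$ is at most
  \begin{align*}
    w^{-(M+2)} \, \frac{\prod_j \omega(\alpha_j)}{\omega(\alpha)} \le C \alpha^{(M+1)/2},
  \end{align*}
  uniformly in $\theta$.

  Condition also on the normalized restrictions $Q_j$ of $P'$ to the $A_j$, which are independent of $W$. For fixed $W_{M+1}$, the map from $(W_1, \ldots, W_M)$ to $(P'g_1, \ldots, P'g_M)$ is affine with matrix $(Q_j g_i - Q_0 g_i)_{i,j}$. Each entry is within $1/(2M)$ of the corresponding entry of the identity, so the inverse matrix has norm at most $2$. The first inequality in \eqref{eq:pin} therefore confines $(W_1, \ldots, W_{M+1})$ to a set of Lebesgue measure at most $C\epsilon_N^M$. When $\alpha \le N^{1-\delta}$, the probability of \eqref{eq:pin} is at most
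  \begin{align*}
    C \epsilon_N^M N^{(1-\delta)(M+1)/2} \le N^{1/2 - \delta M/2 + o(1)}.
  \end{align*}
  Since $M$ is arbitrary, this completes Step 1.

  \medskip \noindent
  \emph{Step 2: raising the exponent to $\gamma$.} By Step 1 and \eqref{eq:D}, we may assume that $\alpha > N^{1-\delta}$ and $D \le N^{-1/2+\delta}$. In particular, $\sigma \le N^{-1/4 + \delta/2}$. If $\alpha > N^2$ there is nothing to prove. Otherwise, take
  \begin{align*}
    m = \left\lfloor \min\{N^{1/4 - \delta},\ (\alpha/C_0)^{1/d}\} \right\rfloor.
  \end{align*}
  Then $m\sigma \le N^{-\delta/2}$, and $k = m^d$ is at least a positive power of $N$. Outside a negligible event, Lemma~\ref{lem:prior}(c) and Lemma~\ref{lem:tests}(b) give
  \begin{align*}
    \tfrac12 c_0 \sqrt{k/\alpha} \le \Delta_m \le k^{1/4} \epsilon_N,
    \qquad \text{so that} \qquad
    \alpha \ge c \sqrt k \, \epsilon_N^{-2}.
  \end{align*}
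  Since $k \ge c \min(N^{d/4 - d\delta}, \alpha)$, either $\alpha \ge N^{1 + d/8 - d\delta/2 - o(1)}$ or $\alpha \ge c\epsilon_N^{-4} = N^{2 - o(1)}$. In both cases $\alpha \ge N^{\gamma - d\delta}$ for large $N$. This proves the lemma with $d\delta$ in place of $\delta$, which suffices.
\end{proof}

\begin{lemma}[Large bandwidths]
  \label{lem:large}
  In the logistic case, $\{\sigma > 1/2\}$ is negligible. In the normal case it costs at least $(d+1)/2$, and $\{\sigma > 1/2,\ \Delta > 2\epsilon_N\}$ is negligible.
\end{lemma}

\begin{proof}
  If $\sigma > 1/2$, then $|\int e^{ity_1} dF| \le e^{-t^2/8}$. In the logistic case this bound is smaller than $|\int e^{ity_1} dP_0|$ for some fixed large $t$, so Lemma~\ref{lem:tests}(a) gives the first claim.

  Consider the normal case, and work on $\{\sigma > 1/2\}$ outside a negligible event. By \eqref{eq:D}, $\alpha \le C \log^2 N$. By Lemma~\ref{lem:prior}(b), the first $J \le C \log^4 N$ atoms carry mass at least $1 - 1/N$. By the normal tail bound, they all lie in $[-\log N, \log N]^d$. Lemma~\ref{lem:tests}(a) for the function $\cos y_1$ gives
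  \begin{align}
    \label{eq:cos}
    \left| e^{-\sigma^2/2} \int \cos x_1 \, dP - e^{-1/2} \right| \le \epsilon_N.
  \end{align}
  In particular, $\sigma \le 2$. The same lemma for the functions $\sin(y_j/\log N)$ then gives
  \begin{align}
    \label{eq:sin}
    \left| \int \sin(x_j/\log N) \, dP \right| \le 2\epsilon_N, \qquad j = 1, \ldots, d.
  \end{align}

  Given $P$, inequality \eqref{eq:cos} confines $\sigma \in (1/2, 2]$ to an interval of length $C\epsilon_N$. Since $\sigma$ is independent of $\alpha$ and of the stick-breaking variables, this contributes a factor $C\epsilon_N$ to the prior probability.

  To handle \eqref{eq:sin}, select the largest of the first $J$ weights, which is at least $1/(2J)$. Condition on $\alpha$, on all the weights, and on all atoms other than the selected one. The selected atom is standard normal, and $x \mapsto \sin(x/\log N)$ has derivative at least $1/(2\log N)$ on $[-\log N, \log N]$. So the probability that this atom lies in $[-\log N, \log N]^d$ and \eqref{eq:sin} holds is at most $(C J \epsilon_N \log N)^d$. The product of the two factors is $N^{-(d+1)/2 + o(1)}$, which is the claimed cost.

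  For the last claim, keep the first $J$ atoms and renormalize their weights. Round the weights, the atoms and $\sigma$ to grids of mesh $N^{-2}$. This produces a nonrandom set of at most $\exp(C \log^5 N)$ distributions $\tilde F$, one of which is within $2/N$ of $F$ in total variation. Apply Lemma~\ref{lem:tests}(a) to the indicators of the Scheff\'e sets $A = \{\tilde f > p_0\}$ \citep[see][]{devroye2001}. For the approximating $\tilde F$, we get
  \begin{align*}
    \Delta \le 2/N + \tilde F(A) - P_0(A) \le 4/N + F(A) - P_0(A) \le 2\epsilon_N. \tag*{\qedhere}
  \end{align*}
\end{proof}

We can now locate the posterior of the hyperparameters. Under polynomial tails, for $\epsilon > 0$ and small $\delta > 0$, integrating the prior densities gives
\begin{align}
  \label{eq:mass1}
  \Pr\{B_N(\delta)\} &\le C N^{-\lambda - q/2 + C\delta}, \\
  \label{eq:mass2}
  \Pr\left[ B_N(\delta) \cap \{\alpha > N^{\gamma + \epsilon} \text{ or } \sigma < N^{-1/4 - \epsilon}\} \right] &\le C N^{-\lambda - q/2 - \epsilon \min(a,b) + C\delta},
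\end{align}
where $C$ does not depend on $\delta$ or $\epsilon$.

\begin{theorem}
  \label{thm:alpha}
  Assume polynomial tails and, in the normal case, that $\lambda < (d+1)/2$. For every $\epsilon > 0$, a posteriori,
  \begin{align*}
    N^{\gamma - \epsilon} \le \alpha \le N^{\gamma + \epsilon},
    \qquad
    N^{-1/4 - \epsilon} \le \sigma \le N^{-1/4 + \epsilon},
    \qquad
    D \le N^{-1/2 + \epsilon}.
  \end{align*}
  If $d \ge 9$, then also $K_N = N$ a posteriori. In that case the posterior law of $\alpha/N^2$ converges in total variation, in $P_0$-probability, to the inverse gamma law with density proportional to $u^{-1-a} e^{-1/(2u)}$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:large}, the event $\{\sigma > 1/2\}$ costs more than $\lambda + q/2$. With Lemma~\ref{lem:small} and Lemma~\ref{lem:evidence}(a), this shows that $B_N(\delta)$ holds a posteriori for every $\delta$. The event in \eqref{eq:mass2} also costs more than $\lambda + q/2$ when $\delta$ is small relative to $\epsilon$. This proves the first statement.

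  Let $d \ge 9$, and let $S_N$ be the set of samples in which all pairwise distances exceed $N^{-1/4 + 2\epsilon}$. Since $p_0$ is bounded, $P_0^N(S_N^c) \le C N^{2 - d/4 + 2d\epsilon}$, which tends to zero for small $\epsilon$. If $Y_{1:N} \in S_N$, $\sigma \le N^{-1/4+\epsilon}$ and $X_i = X_j$ for some $i \ne j$, then $\|\xi_i - \xi_j\| > N^\epsilon$. A union bound shows that $\{K_N < N,\ \sigma \le N^{-1/4+\epsilon}\}$ is negligible. Hence $K_N = N$ a posteriori.

  Given $K_N = N$, the data are independent of $\alpha$, so the conditional posterior density of $\alpha$ is proportional to $\pi_\alpha(\alpha) L_N(\alpha)$. For fixed $u > 0$,
  \begin{align*}
    N^{2 + 2a} \pi_\alpha(N^2 u) L_N(N^2 u) \longrightarrow c \, u^{-1-a} e^{-1/(2u)}.
  \end{align*}
  For $\alpha \ge N$ we have $L_N(\alpha) \le \exp\{-N(N-1)/(4\alpha)\}$. The left side is therefore at most $C u^{-1-a} e^{-1/(8u)}$ for $u \ge 1/N$. Its integral over $u < 1/N$ is at most $N^{2a} L_N(N)$, which tends to zero. Dominated convergence finishes the proof.
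\end{proof}

When $a = 1$ the limiting law has mode $1/4$, in agreement with the value $\alpha \approx N^2/4$ that \citet{linero2026} computes for the model without a kernel. Theorem~\ref{thm:alpha} also shows that, under its assumptions, the posterior mean of $F$ is consistent in total variation. Indeed, $\E(F \mid X_{1:N}, \alpha, \sigma, \theta)$ is within $N/(\alpha + N)$ of $H_{\theta,\sigma}$, and both $N/\alpha$ and $D$ tend to zero a posteriori.

For half-Cauchy priors, $\lambda < (d+1)/2$ holds exactly when $d \ge 3$. Theorem~\ref{thm:main} is therefore a special case of Theorem~\ref{thm:tails}(a).

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tails}]
  For $d \le 7$, put $r = (8-d)/16$, and note that $\gamma - d/4 = 2r$.

  \medskip \noindent
  \emph{Upper bound for $d \le 7$.} Here $a$ and $b$ are arbitrary. Given the hyperparameters, $f(y)$ has mean $h_{\theta,\sigma}(y)$ and variance at most $C\sigma^{-d} h_{\theta,\sigma}(y)/\alpha$. For $D \le D_0$, Lemma~\ref{lem:center}(a) and (b) then give
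  \begin{align*}
    \E(\Delta \mid \alpha, \sigma, \theta) \le C D + C (\alpha \sigma^d)^{-1/2}.
  \end{align*}
  On $B_N(\delta) \cap \{\sigma \ge N^{-1/4 - \epsilon/d}\}$, the right side is at most $C N^{-r + \epsilon/2 + \delta}$. By Markov's inequality and \eqref{eq:mass1}, the part of this event on which $\Delta > N^{-r+\epsilon}$ has prior probability at most $C N^{-\lambda - q/2 - \epsilon/2 + C\delta}$. For small $\delta$ it costs more than $\lambda + q/2$. By \eqref{eq:mass2}, so does $B_N(\delta) \cap \{\sigma < N^{-1/4 - \epsilon/d}\}$. Finally, $\{\Delta > N^{-r+\epsilon}\} \setminus B_N(\delta)$ is negligible by Lemmas~\ref{lem:small} and~\ref{lem:large}. Hence $\Delta \le N^{-r+\epsilon}$ a posteriori.

  \medskip
  In the next three steps the assumptions of Theorem~\ref{thm:alpha} are in force.

  \medskip \noindent
  \emph{Lower bound for $d \le 7$.} For small $\delta$, the events $B_N(\delta)$ and $\{\alpha \le N^{\gamma+\delta}\}$ hold a posteriori. Take $m = \lfloor N^{1/4 - \delta} \rfloor$. On these events $m\sigma \le N^{-\delta/2}$, and $k \le N^{d/4} \le \alpha/C_0$ for large $N$. By Lemma~\ref{lem:prior}(c), outside a negligible event,
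  \begin{align*}
    2\Delta \ge \Delta_m \ge \tfrac12 c_0 \sqrt{k/\alpha} \ge c N^{-r - (d+1)\delta/2}.
  \end{align*}
  Taking $\delta$ small gives the lower bound.

  \medskip \noindent
  \emph{Dimension eight.} We first show that $\alpha \sigma^8$ is bounded in posterior probability. This requires estimates that are accurate up to constants. Fix $\eta > 0$, and let $\sG$ be as in Lemma~\ref{lem:center}. By Chebyshev's inequality, we can choose $u$ so that
  \begin{align*}
    S_N = \left\{ \max_{g \in \sG} |\bbP_N g - P_0 g| \le u N^{-1/2} \right\}
  \end{align*}
  has $P_0^N$-probability at least $1 - \eta$ for all $N$.

  Suppose that $\alpha \ge N$ and $D \le D_0$, and pick $g \in \sG$ with $|H_{\theta,\sigma} g - P_0 g| \ge cD$. If $cD \ge 3uN^{-1/2}$, then $Y_{1:N} \in S_N$ forces $|\bbP_N g - Fg|$ or $|Fg - H_{\theta,\sigma} g|$ to be at least $cD/3$. Hoeffding's inequality and Lemma~\ref{lem:prior}(a) give
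  \begin{align*}
    \Pr(Y_{1:N} \in S_N \mid \alpha, \sigma, \theta) \le C_\eta e^{-c N D^2}.
  \end{align*}
  After enlarging $C_\eta$, this holds for the smaller values of $D$ as well. Since $\Pr(\alpha > x) \le C x^{-a}$, for any $M > 0$ we obtain
  \begin{align*}
    &\Pr(\alpha \sigma^8 > M,\ \alpha \ge N,\ D \le D_0,\ Y_{1:N} \in S_N) \\
    &\qquad \le C_\eta \int_{\Reals^q} \int_0^\infty \left(\frac{\sigma^8}{M}\right)^a e^{-cN(\sigma^4 + \|\theta - \theta_0\|^2)} \sigma^{b-1} \, d\sigma \, d\theta
    \le C_\eta M^{-a} N^{-\lambda - q/2}.
  \end{align*}
  The events $\{\alpha \ge N\}$ and $\{D \le D_0\}$ hold a posteriori. Apply \eqref{eq:transfer} with $z = c_\eta N^{-\lambda - q/2}$ from Lemma~\ref{lem:evidence}(a). For $M$ large in terms of $\eta$, this gives
  \begin{align*}
    \limsup_N \E_0 \Pr(\alpha\sigma^8 > M \mid Y_{1:N}) \le 3\eta.
  \end{align*}

  Now suppose that $\alpha \sigma^8 \le M$, $N \le \alpha \le N^3$ and $D \le D_0$; the last two conditions hold a posteriori. Take $m = \lfloor \alpha^{1/8}/A \rfloor$ for a constant $A$ with $A^8 \ge C_0$. Then $m \sigma \le M^{1/8}/A$, and $\sqrt{k/\alpha} \ge A^{-4}/2$ for large $N$. By Lemma~\ref{lem:prior}(c), outside a negligible event,
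  \begin{align*}
    2\Delta > \tfrac12 c_0 A^{-4} - 32 \exp\{-A^2/(32 M^{1/4})\}.
  \end{align*}
  For $A$ large in terms of $M$, the right side is a positive constant, say $2t$. Thus $\limsup_N \E_0 \Pr(\Delta \le t \mid Y_{1:N}) \le 3\eta$, which proves (ii).

  \medskip \noindent
  \emph{Dimension at least nine.} Theorem~\ref{thm:alpha} gives $K_N = N$, $\alpha \le N^{2+\delta}$ and $\sigma \le N^{-1/4+\delta}$ a posteriori. Let $U$ be the union of the balls of radius $\sigma \log N$ around the first $J$ atoms, with $J$ as in Lemma~\ref{lem:prior}(b). Outside a negligible event,
  \begin{align*}
    F(U) \ge (1 - 1/N) \Pr(\|\xi_1\| \le \log N) \to 1.
  \end{align*}
  On the other hand, $P_0(U) \le C J (\sigma \log N)^d \le N^{2 - d/4 + (d+1)\delta + o(1)}$, which tends to zero for small $\delta$. Since $\Delta \ge F(U) - P_0(U)$, this proves (iii).

  \medskip \noindent
  \emph{Lighter tails in the normal case.} By Lemmas~\ref{lem:small} and~\ref{lem:large}, the event $\{\Delta > 2\epsilon_N\} \setminus B_N(\delta)$ is negligible. Suppose first that the tails are polynomial with $\lambda > (d+1)/2$. By \eqref{eq:mass1}, $B_N(\delta)$ costs more than $(d+1)/2$ for small $\delta$. Lemma~\ref{lem:evidence}(b) applies with arbitrarily small $\alpha_1$, so $\Delta \le 2\epsilon_N$ a posteriori.

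  If instead $\pi_\alpha$ has all moments finite, then $B_N(\delta) \subset \{\alpha \ge N\}$ is negligible for $\delta < 1/8$. Lemma~\ref{lem:evidence}(b) applies with some finite $\alpha_1$, and the same conclusion follows. This proves Theorem~\ref{thm:tails}(b).
\end{proof}

\end{document}
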